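\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathcal{R}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\Supp}{\mathrm{Supp}}
\newcommand{\Vars}{\mathrm{Vars}}
\newcommand{\Conts}{\mathrm{Conts}}
\newcommand{\restr}{\mathord{\upharpoonright}}

\title{Unary Functional Dependence under Local Consistency:\\
Completeness from a Single Swap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional dependence is not transitive when tables are only required to agree
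on their overlaps. Barlag, Hannula, Kontinen, Pardal and Virtema showed that
reflexivity and a cycle rule axiomatise unary functional dependencies with
binary contexts over locally consistent families of finite $K$-relations, for
every non-trivial positive commutative monoid $K$. We give a simpler proof of
their theorem. Soundness is a classical counting argument. For completeness,
one construction replaces their two countermodels: take a three-row table of
zeros and ones, and swap two of its entries in one context. The construction
treats all such monoids at once, and its bound of three rows cannot be lowered.
The NL-completeness of entailment for this class follows in a few lines.
\end{abstract}

\section{Introduction}

A collection of tables is locally consistent if any two of them agree on their
common attributes. The notion appears in database theory, where the tables are
sets or bags of tuples, and in quantum foundations, where they are
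distributions of measurement outcomes \citep{AB11}. All these cases are covered
by $K$-relations, whose tuples carry weights from a monoid $K$ \citep{AK25}.
Locally consistent tables need not be projections of one table, and familiar
inferences about functional dependencies (FDs) can therefore fail.

\begin{example}\label{ex:parcels}
Three parcels are each described by a postcode, a depot and a van. Two have the
description (N1, North, Red) and one has (S1, South, Blue). Project these data
to the three pairs of attributes and, in the last projection only, swap the
vans of the second and third parcel. Figure~\ref{fig:parcels} shows the result.
The swap does not change how often a value occurs in a column, so the tables
are locally consistent, both as sets and as bags. The postcode determines the
depot and the depot determines the van, but the postcode does not determine the
van.
\end{example}

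\begin{figure}[ht]
\centering
\begin{tabular}{ll}
\texttt{Postcode}&\texttt{Depot}\\ \toprule
N1&North\\ N1&North\\ S1&South\\ \bottomrule
\end{tabular}\qquad
\begin{tabular}{ll}
\texttt{Depot}&\texttt{Van}\\ \toprule
North&Red\\ North&Red\\ South&Blue\\ \bottomrule
\end{tabular}\qquad
\begin{tabular}{ll}
\texttt{Postcode}&\texttt{Van}\\ \toprule
N1&Red\\ N1&\textbf{Blue}\\ S1&\textbf{Red}\\ \bottomrule
\end{tabular}
\caption{A swap that keeps local consistency and breaks transitivity.}
\label{fig:parcels}
\end{figure}

\citet[Theorem~13]{BHKPV25} determined which inferences survive when all FDs
are unary and all contexts (sets of attributes sharing a table) have at most
two elements. Apart from reflexivity there is just one rule: an FD that lies on
a cycle of FDs can be reversed. Theirs is the only earlier proof of this theorem
that we know of. For soundness, they show that a violation of the rule generates
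infinitely many values. For completeness, they refute an underivable FD
$x\to y$ in one of two ways. If no path of assumed FDs leads from $x$ to $y$,
they use the classical two-row relation. If there is such a path, they put the
full relation $\{0,1\}^2$ on $\{x,y\}$ and the equality relation on the other
pairs. The two families are verified separately and then given weights in $K$.

Related questions have a longer history. \citet{CK84} studied FD implication
for pairwise consistent databases. Cycle rules arise in the finite implication
of FDs together with inclusion dependencies \citep{CFP84,CKV90}, and in a
probabilistic analogue \citep{H24}. In the last three works they are justified
by counting the values in each column. Inclusion dependencies over monoids,
which can express local consistency, were recently axiomatised by
\citet{HIV26}.

\paragraph{Our Contributions.}
We prove the theorem of Barlag et al.\ in full, starting from the definitions
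(Theorem~\ref{thm:main}). The new part is the completeness proof, which shows
that the swap of Example~\ref{ex:parcels} refutes \emph{every} underivable
unary FD when contexts are binary. There is one countermodel and one
verification, whatever the monoid and whether or not a path leads from $x$ to
$y$. This is made possible by building the table from the variables that reach
$y$, rather than from those reached from $x$ (Remark~\ref{rem:why}).
Table~\ref{tab:compare} compares the two proofs. We also rederive
NL-completeness (Theorem~\ref{thm:nl}), and observe that the proof allows
contexts of any size, provided none properly contains $\{x,y\}$
(Proposition~\ref{prop:wide}).

Several ingredients are borrowed. The soundness proof is the counting argument
of \citet{CFP84} and \citet{CKV90}, phrased with the standard cardinality test
for an FD \citep[see][]{HKPT99}; we claim no novelty for it. Our table is a
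variant of the two-row relation in the textbook completeness proof for the
axioms of \citet{A74}; see \citet[Chapter~8]{AHV95}. The idea of treating the
context $\{x,y\}$ differently from all others comes from the second
countermodel of Barlag et al. Finally, a swap that preserves marginals is the
basic move on contingency tables \citep{DS98}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{BHKPV25} & This paper\\ \midrule
Soundness & nested inductive construction & classical counting argument\\
Countermodels & two, chosen by a case distinction & one\\
General $K$ & Boolean proof, then adapted & treated directly\\
Largest support & four assignments & three (optimal, Remark~\ref{rem:three})\\
\bottomrule
\end{tabular}
\caption{The two proofs for unary FDs with binary contexts.}
\label{tab:compare}
\end{table}

\section{Preliminaries}

We work in the framework of \citet{BHKPV25}. As there, $K=(K,+,0)$ is always a
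commutative monoid that is \emph{non-trivial} ($K\neq\{0\}$) and
\emph{positive} ($a+b=0$ only if $a=b=0$).

Let $C$ be a finite set of variables and $A$ a finite set of values. A
\emph{$K$-relation} $R$ over $C$ gives a weight $R(s)\in K$ to each
\emph{assignment} $s\colon C\to A$. Its \emph{support} $\Supp(R)$ is the finite
set of assignments of non-zero weight. For $D\subseteq C$, the \emph{marginal}
$R\restr D$ gives to $t\colon D\to A$ the sum of the weights $R(s)$ with
$s\restr D=t$. Regrouping sums shows that $(R\restr D)\restr E=R\restr E$ for
$E\subseteq D$. By positivity, a sum is non-zero exactly when one of its terms
is, so
\begin{equation}\label{eq:supp}
\Supp(R\restr D)=\{s\restr D\mid s\in\Supp(R)\}.
\end{equation}

A \emph{context} is a finite set of variables, and a \emph{context set} is a
collection of contexts closed under subsets. We write $u$ and $uv$ for the
contexts $\{u\}$ and $\{u,v\}$, and similarly for larger ones.

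\begin{definition}[Contextual $K$-family]
A \emph{contextual $K$-family} $\R$ over a context set $\mathcal C$ consists of
a $K$-relation $\R_C$ over each $C\in\mathcal C$, subject to \emph{local
consistency}: $\R_C\restr(C\cap D)=\R_D\restr(C\cap D)$ for all
$C,D\in\mathcal C$.
\end{definition}

In particular, $\R_C\restr D=\R_D$ whenever $D\subseteq C$. The marginals of a
single $K$-relation are always locally consistent.

\section{Entailment of Unary Dependence}

We first fix the semantics and the proof system. We then prove soundness and
completeness, and read off the complexity of entailment.

\subsection{FDs over Contextual Families}

An \emph{FD} is an expression $\phi=X\to Y$, where $X$ and $Y$ are finite sets
of variables; we put $\Vars(\phi)=X\cup Y$. It is \emph{unary} if $X$ and $Y$
are singletons. An FD $X\to X$ is a \emph{context dependency} (CD), which is
\emph{binary} if $|X|=2$. Its only role is to declare $X$ a context. The letters
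$u,v,x,y,z$ denote single variables.

A $K$-relation over a superset of $X\cup Y$ \emph{satisfies} $X\to Y$ if any two
assignments in its support that agree on $X$ also agree on $Y$. By
\eqref{eq:supp}, this depends only on its marginal on $X\cup Y$. A family $\R$
that has the context $\Vars(\phi)$ satisfies $\phi$, written $\R\models\phi$, if
$\R_{\Vars(\phi)}$ does.

For a finite set $\Sigma$ of FDs, let $\Conts(\Sigma)$ consist of all subsets
of the sets $\Vars(\psi)$ with $\psi\in\Sigma$. We write $\Sigma\models_K\phi$
if $\phi$ holds in every contextual $K$-family that has all the contexts in
$\Conts(\Sigma\cup\{\phi\})$ and satisfies $\Sigma$.

The proof system $\CR$ has two rules.
\begin{center}
\fbox{\parbox{0.88\linewidth}{
\textbf{Reflexivity.} Infer $X\to Y$ whenever $Y\subseteq X$.\\[3pt]
\textbf{Cycle rule.} From $x_1\to x_2,\ \dots,\ x_{k-1}\to x_k,\ x_k\to x_1$
infer $x_1\to x_k$ \ ($k\geq1$).}}
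\end{center}

\begin{definition}[Derivation]\label{def:der}
We write $\Sigma\vdash_{\CR}\phi$ if $\phi$ ends a finite sequence of FDs, each
of which lies in $\Sigma$ or follows from earlier ones by a rule of $\CR$. Every
FD $\psi$ in the sequence must have
$\Vars(\psi)\in\Conts(\Sigma\cup\{\phi\})$.
\end{definition}

\subsection{Soundness and Completeness for Binary Contexts}

\begin{lemma}\label{lem:sound}
A contextual $K$-family that satisfies the premises of the cycle rule satisfies
its conclusion.
\end{lemma}

\begin{proof}
Let $\R$ be the family and put $n(C)=|\Supp(\R_C)|$. For a context $uv$, local
consistency and \eqref{eq:supp} show that restriction to $u$ maps
$\Supp(\R_{uv})$ onto $\Supp(\R_u)$. The FD $u\to v$ says precisely that this
map is injective. Since supports are finite,
\begin{equation}\label{eq:count}
n(uv)\geq n(u),\quad\text{with equality if and only if }\R\models u\to v.
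\end{equation}
The premises therefore give
\[
n(x_1)=n(x_1x_2)\geq n(x_2)=\dots\geq n(x_k)=n(x_kx_1)\geq n(x_1).
\]
Hence $n(x_1x_k)=n(x_1)$, which means that $\R\models x_1\to x_k$.
\end{proof}

Regard the unary FDs of $\Sigma$ as the edges of a directed graph on the
variables. We write $u\leadsto v$ if there is a path from $u$ to $v$, possibly
of length zero.

\begin{theorem}[\citealp{BHKPV25}]\label{thm:main}
Let $K$ be a non-trivial positive commutative monoid, and let
$\Sigma\cup\{\phi\}$ be a finite set of unary FDs and binary CDs. Then
$\Sigma\models_K\phi$ if and only if $\Sigma\vdash_{\CR}\phi$. In that case,
$\phi$ has a derivation with at most one application of a rule.
\end{theorem}

\begin{figure}[ht]
\centering
$T$:\quad
\begin{tabular}{ccccc}
$x$&$y$&$\cdots$&$v$&$\cdots$\\ \toprule
$0$&$0$&$\cdots$&$0$&$\cdots$\\
$0$&$\mathbf 0$&$\cdots$&$0$&$\cdots$\\
$r(x)$&$\mathbf 1$&$\cdots$&$r(v)$&$\cdots$\\ \bottomrule
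\end{tabular}
\qquad\qquad
$T'$:\quad
\begin{tabular}{ccccc}
$x$&$y$&$\cdots$&$v$&$\cdots$\\ \toprule
$0$&$0$&$\cdots$&$0$&$\cdots$\\
$0$&$\mathbf 1$&$\cdots$&$0$&$\cdots$\\
$r(x)$&$\mathbf 0$&$\cdots$&$r(v)$&$\cdots$\\ \bottomrule
\end{tabular}
\caption{The context $xy$ is read from $T'$, and every other context from $T$.}
\label{fig:swap}
\end{figure}

\begin{proof}
($\Leftarrow$) Take a family that has the contexts
$\Conts(\Sigma\cup\{\phi\})$ and satisfies $\Sigma$. It has the context of each
line of the derivation. Instances of reflexivity hold trivially, so by
Lemma~\ref{lem:sound} it satisfies each line in turn.

($\Rightarrow$) Let $\Sigma\models_K\phi$. Members of $\Sigma$ and instances of
reflexivity have one-line derivations, so assume that $\phi$ is $x\to y$, with
$x\neq y$ and $\phi\notin\Sigma$.

On the variables of $\Sigma\cup\{\phi\}$, put $r(v)=1$ if $v\leadsto y$ and
$r(v)=0$ otherwise. Let $T$ be the table with two all-zero rows followed by the
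row $r$. Let $T'$ be $T$ with the last two entries of column $y$ swapped
(Figure~\ref{fig:swap}). View both tables as $K$-relations by giving every row
the same weight $a\neq0$ and adding the weights of equal rows. By positivity,
their supports are their sets of rows. Note that $T$ satisfies $\Sigma$: to
violate a unary FD $u\to v\in\Sigma$ it would need $r(u)=0$ and $r(v)=1$, but
$v\leadsto y$ implies $u\leadsto y$. Define
\[
\R_{xy}=T'\restr xy,\qquad
\R_C=T\restr C\quad\text{for all other }C\in\Conts(\Sigma\cup\{\phi\}).
\]
The columns of $T$ and $T'$ agree up to the order of their entries, so $T$ and
$T'$ have the same marginal on every set of at most one variable. Every context
other than $xy$ meets $xy$ in such a set. Hence $\R$ is locally consistent.

The first two rows of $T'$ violate $x\to y$. As $\Sigma\models_K x\to y$, the
family $\R$ must violate some $\psi\in\Sigma$. Since $T$ satisfies $\Sigma$, we
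have $\Vars(\psi)=xy$. Since CDs cannot be violated and $x\to y\notin\Sigma$,
the FD $\psi$ is $y\to x$. Its violation means that column $x$ is not constant,
so $r(x)=1$.

Thus $x\leadsto y$ and $y\to x\in\Sigma$, and one application of the cycle rule
yields $x\to y$. This derivation contains only members of
$\Sigma\cup\{\phi\}$, so it meets the condition on contexts in
Definition~\ref{def:der}.
\end{proof}

\begin{remark}\label{rem:why}
The classical two-row relation is constant on the variables reachable from $x$.
If $x\leadsto y$, its column $y$ is constant, and no rearrangement of its
columns' entries can violate $x\to y$. A proof that starts from this relation
thus needs a second countermodel. In $T$, column $y$ is always $(0,0,1)$, so the
swap always violates $x\to y$. It also violates $y\to x$ exactly when
$x\leadsto y$, and this is the obstruction that the cycle rule records.
\end{remark}

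Spelling out what one rule application can derive gives a criterion in which
$K$ does not appear.

\begin{corollary}\label{cor:graph}
Let $\Sigma$ be a finite set of unary FDs and binary CDs. Then
$\Sigma\models_K x\to y$ if and only if $x=y$, or $x\to y\in\Sigma$, or both
$y\to x\in\Sigma$ and $x\leadsto y$.
\end{corollary}

\begin{remark}\label{rem:three}
Whenever $\Sigma\not\models_K x\to y$, the family $\R$ in the proof of
Theorem~\ref{thm:main} is a countermodel, since a violated member of $\Sigma$
would yield a derivation. It uses two values, and its supports have at most
three elements. Neither bound can be lowered, for any $K$. Indeed,
$\{x\to z,\ z\to y\}$ does not entail $x\to y$ by Corollary~\ref{cor:graph}. In
any countermodel $y$ takes at least two values, and \eqref{eq:count} gives
$n(xy)>n(x)\geq n(z)\geq n(y)\geq2$.
\end{remark}

\subsection{Complexity}

We use the fact that deciding whether a directed graph has a path from $s$ to
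$t$ is NL-complete under logspace reductions \citep{P94}.

\begin{theorem}[\citealp{BHKPV25}]\label{thm:nl}
For finite sets $\Sigma\cup\{\phi\}$ of unary FDs and binary CDs, deciding
$\Sigma\models_K\phi$, or equivalently $\Sigma\vdash_{\CR}\phi$, is
NL-complete.\footnote{The reductions printed for Theorem~16 of \citet{BHKPV25}
equate derivability of $x\to y$ with $y\leadsto x$, which fails for
$\Sigma=\{y\to x\}$. The proof below repairs this slip; the statement is
unaffected.}
\end{theorem}

\begin{proof}
A CD is always entailed. For a unary FD, Corollary~\ref{cor:graph} requires
only a scan of the input and one reachability test, so the problem is in NL.

For hardness, given a graph $(V,E)$ and $s,t\in V$, output
$\Sigma=\{u\to v\mid(u,v)\in E\}\cup\{t\to s\}$ and $\phi=s\to t$. This takes
logarithmic space. By Corollary~\ref{cor:graph}, $\Sigma\models_K\phi$ if and
only if $s\leadsto t$. A shortest path from $s$ to $t$ uses no edge leaving $t$,
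so this holds if and only if $(V,E)$ has a path from $s$ to $t$.
\end{proof}

\section{A Step Towards Larger Contexts}

The swap affects a single context, and it is enough that this context be
maximal.

\begin{proposition}\label{prop:wide}
Let $\Sigma$ be a finite set of unary FDs and CDs of any size, and let
$x\neq y$. Suppose that no context in $\Conts(\Sigma)$ properly contains $xy$.
Then $\Sigma\models_K x\to y$ if and only if $\Sigma\vdash_{\CR}x\to y$.
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:main} used the size of the CDs only to ensure
that every context other than $xy$ meets $xy$ in at most one variable. This now
holds by hypothesis.
\end{proof}

The hypothesis cannot be dropped. Let $\Sigma=\{x\to z,\ z\to y,\ xyz\to xyz\}$.
Ordinary transitivity, applied in $\Supp(\R_{xyz})$, shows that
$\Sigma\models_K x\to y$. However, the graph of $\Sigma$ is acyclic and
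reflexivity adds only loops to it, so $\CR$ does not derive $x\to y$.

\section{Conclusions and further directions}

For unary FDs with binary contexts, the cycle rule is sound because the number
of values cannot increase along an FD. Together with reflexivity it is complete,
because one swap in a three-row table refutes every unary FD that the two rules
do not derive.

\paragraph{Future work.}
The argument leaves two questions about unary FDs with CDs of any size.
\begin{itemize}
\item If $xy$ lies in a larger context, a swap in $xy$ forces changes in other
contexts. Can these changes be organised into a completeness proof for a larger
system, for instance one containing the contextual chain rule of
\citet{BHKPV25}?
\item Three rows suffice when $xy$ is a maximal context. How large must
countermodels be when it is not?
\end{itemize}

\end{document}
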